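# Likelihood ratios of jointly DAG-exchangeable arrays under non-commuting permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a finite directed acyclic graph (DAG). A Borel-valued array indexed by $\mathbb N^G$ is jointly DAG-exchangeable if its law is preserved by the $G$-permutations that commute with a given class of local isomorphisms, a notion due to Lee (2020). We determine what the other $G$-permutations do to such a law. The likelihood ratio is always a limit of quotients of products, with one factor for each class of identified coordinates. A $G$-permutation that preserves the null sets is a finitary permutation times an exact symmetry, and we classify the groups that occur. We also give a de Finetti-type representation of the jointly DAG-exchangeable arrays whose null sets are preserved by all finitary $G$-permutations.

## 1 Introduction

*Joint DAG exchangeability* is a symmetry of random arrays

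$$\mathbf X=(X_\alpha:\alpha\in\mathbb N^G)$$

with values in a Borel space $\mathcal X$, where $G$ is a finite DAG. Lee [Lee20] obtained it from the separate version of [JLSY21] by keeping only the permutations that commute with certain local isomorphisms of $G$. Both notions extend the exchangeable arrays of [Ald81], [Hoo79] and [AP14]; see also [Kal05] and [CT18]. The purpose of this paper is to find out what the discarded permutations do to the law of $\mathbf X$.

The question has a statistical meaning. In a jointly exchangeable matrix, row $i$ and column $i$ describe the same individual. Permuting the rows alone mismatches these records, and the likelihood ratio is the evidence that the data hold about the mismatch.

We write $u\prec v$ if $u$ is a proper ancestor of $v$. A set of vertices is **closed** if it contains the ancestors of its members. Let $\mathcal A_C$ be the collection of closed subsets of a closed set $C$, and put $I_G=\bigcup_{C\in\mathcal A_G}\mathbb N^C$. A **$G$-permutation** is a bijection $\tau$ of $\mathbb N^G$ such that $\alpha|_C=\beta|_C\iff(\tau\alpha)|_C=(\tau\beta)|_C$ for all closed $C$. It also acts on $I_G$. We will use one known representation theorem.

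**Theorem 1.1** ([JLSY21, Theorem 3.2]). *Let $(Y_\beta:\beta\in I_G)$ be a Borel-valued array whose law is invariant under all $G$-permutations. Then it has the law of $\big(f_{\mathrm{Dom}(\beta)}(U_{\beta|_C}:C\in\mathcal A_{\mathrm{Dom}(\beta)}):\beta\in I_G\big)$ for some measurable functions $f_C$ and i.i.d. uniform variables $(U_\beta:\beta\in I_G)$.*

We put $\tau x=x\circ\tau^{-1}$, and write $\mu$ and $\tau\mu$ for the laws of $\mathbf X$ and $\tau\mathbf X$. The **likelihood ratio** $d\mu'/d\mu$ always means the density of the absolutely continuous part of $\mu'$. The total variation norm is $\|\cdot\|$, and $\wedge$ denotes the minimum of two measures.

**Example 1.2.** Let $\sigma\ne\mathrm{id}$ permute finitely many rows of a jointly exchangeable matrix.

(a) *Broken samples.* Let $X_{ij}=(A_i,B_j)$, where the pairs $(A_i,B_i)$ are i.i.d. with a positive density $p$. Then $\sigma\mu$ is equivalent to $\mu$, and

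$$\frac{d(\sigma\mu)}{d\mu}(\mathbf X)=\prod_j\frac{p(A_{\sigma(j)},B_j)}{p(A_j,B_j)}.\tag{1}$$

(b) *Reciprocity.* Let the entries be jointly Gaussian with standard marginals, and independent except that $X_{ij}$ and $X_{ji}$ have correlation $1/2$ for $i\neq j$. The law of large numbers matches each row to its column, so $\sigma\mu\perp\mu$.

(c) *Partial reciprocity.* Mark the individuals by fair coins, and keep the correlation in (b) only between marked individuals. Now $\sigma\mu$ is neither equivalent nor singular to $\mu$.

Formula (1) underlies the broken sample problem of [DFG71], [BH05] and [JWX25], where it follows from the independence of the pairs. A general array also has latent variables attached to pairs, triples and nested blocks, so one might expect interaction terms. We show that there are none. For instance, every jointly exchangeable matrix satisfies

$$\frac{d(\sigma\mu)}{d\mu}=\prod_j\frac{w_{\sigma(j),j}}{w_{j,j}}$$

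for finitary $\sigma$, with weights $w_{i,j}(x)$ that are equivariant under separate finitary permutations of rows and columns.

Theorem 2.2 gives such a formula for every finite DAG, and a limiting form for every $G$-permutation. Theorem 2.3 describes the $G$-permutations that preserve the law or its null sets, in the spirit of Kakutani's theorem on product measures [Kak48]. Theorem 2.5 represents the arrays whose null sets are preserved by all finitary $G$-permutations.

We know of no earlier version of these results for general arrays, even in dimension two. Product weights are *assumed* in the weighted exchangeability of [BCRT24]. Measures that are invariant under the diagonal of $S_\infty\times S_\infty$ and quasi-invariant under the whole group appear in [KOV04], on the space of virtual permutations.

## 2 Settings and Main Results

### 2.1 Main Results

For $v\in G$, let $D_v=\{u:u\prec v\}$ and $C_v=D_v\cup\{v\}$. A **node** is an element $\beta\in\mathbb N^{C_v}$. Its **height** is $|C_v|$ and its **label** is $\ell(\beta)=\beta(v)$. The nodes of $\alpha\in I_G$ are the restrictions $\alpha_v=\alpha|_{C_v}$. Let $M$ be the set of all nodes, and $M_n$ the finite set of those with all coordinates in $[n]=\{1,\dots,n\}$.

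A **fiber** $\phi=(v,a)$, where $a\in\mathbb N^{D_v}$, is the set of nodes in $\mathbb N^{C_v}$ that extend $a$. Its node with label $k$ is written $(\phi,k)$. A $G$-permutation amounts to an arbitrary family of permutations $\tau_\phi$ of $\mathbb N$, its **components** ([BPRS83], [Jun26, Proposition 2.1]):

$$\tau(\phi,k)=(\tau\phi,\tau_\phi(k)),\qquad(\tau\sigma)_\phi=\tau_{\sigma\phi}\,\sigma_\phi.$$

We call $\tau$ **diagonal** if all its components are equal. Let $\Gamma_n$ be the group of $G$-permutations that change the label of no node outside $M_n$. The elements of the countable group $\Gamma=\bigcup_n\Gamma_n$ are called **finitary**.

Fix a set $K$ of isomorphisms $\kappa:C_v\to C_{v'}$ that contains the identities and is closed under inverses, compositions and restrictions to sets $C_u$. Every consistent local isomorphism class of [Lee20] qualifies. The maps $\beta\mapsto\kappa\beta=\beta\circ\kappa^{-1}$ define an equivalence relation $\sim$ on nodes and on fibers, whose classes have at most $|K|$ elements. We have $(\phi,k)\sim(\psi,l)$ exactly when $\phi\sim\psi$ and $k=l$. A class of nodes is called a **unit**. In a matrix, a unit consists of row $i$ and column $i$.

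For an equivalence relation $\approx$ on fibers, put

$$Z(\approx)=\{\tau:\tau_\phi=\tau_\psi\text{ whenever }\phi\approx\psi\}.$$

Comparing labels shows that $Z_K:=Z(\sim)$ is the group of $G$-permutations that commute with $K$ at every node.

**Definition 2.1.** The array $\mathbf X$ is **$(G,K)$-exchangeable** if $\tau\mu=\mu$ for all $\tau\in Z_K$. It is **quasi-exchangeable** if $\gamma\mu$ is equivalent to $\mu$ for all $\gamma\in\Gamma$.

*Remark.* In [Lee20] the indices with coincidences, such as the diagonal of a matrix, are removed. We keep them, because non-commuting permutations do not preserve the smaller index set. An array in the sense of [Lee20] becomes one of ours if the missing entries are filled with an independent i.i.d. family.

**Theorem 2.2.** *Let $G$ be a finite DAG and let $\mathbf X$ be $(G,K)$-exchangeable. There are measurable functions $w_B:\mathcal X^{\mathbb N^G}\to[0,\infty)$, indexed by the finite sets $B\subset M$, with $w_\emptyset=1$ and the following properties.*

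*(a) $w_{\gamma B}(\gamma x)=w_B(x)$ for all $\gamma\in\Gamma$, and $w_e>0$ $\mu$-a.e. for every unit $e$.*

*(b) For every $G$-permutation $\tau$, with products taken over all units,*

$$\frac{d(\tau\mu)}{d\mu}=\lim_{n\to\infty}\frac{\prod_e w_{\tau e\cap M_n}}{\prod_e w_{e\cap M_n}}\qquad\mu\text{-a.e.}\tag{2}$$

*If $\tau\in\Gamma_n$, this equals the finite product $\prod_{e\subset M_n}w_{\tau e}/w_e$.*

A **tie relation** is an equivalence relation $\approx$ on fibers, contained in $\sim$, for which $Z(\approx)$ is a group.

**Theorem 2.3.** *Let $G$ be a finite DAG and let $\mathbf X$ be $(G,K)$-exchangeable. There are tie relations $\approx_0\,\subseteq\,\approx_1$ and a number $\delta>0$ such that, for every $G$-permutation $\tau$:*

*(a) $\tau\mu=\mu$ if $\tau\in Z(\approx_1)$, and $\|\tau\mu-\mu\|\ge\delta$ otherwise;*

*(b) $\tau\mu$ is equivalent to $\mu$ if and only if $\tau=\gamma\sigma$ with $\gamma\in\Gamma\cap Z(\approx_0)$ and $\sigma\in Z(\approx_1)$.*

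*A pair of tie relations $\approx_0\,\subseteq\,\approx_1$ arises from some $(G,K)$-exchangeable array if and only if $Z(\approx_0)$ permutes the classes of $\approx_1$.*

Call $v$ and $v'$ **twins** if $D_v=D_{v'}$ and $K$ contains the isomorphism $C_v\to C_{v'}$ that fixes $D_v$ pointwise. For an equivalence class $T$ of twins, let $D_T$ be the common set of proper ancestors, and put $C_T=D_T\cup T$.

**Definition 2.4.** For each twin class $T$, let $p_T:[0,1]^{\mathcal A_{C_T}}\to(0,\infty)$ be measurable. Suppose that, for every value of the coordinates in $\mathcal A_{D_T}$, it is a probability density in the remaining coordinates. An array $\mathbf V=(V_\beta:\beta\in I_G)$ is **tilted** by $(p_T)$ if, for every $n$, its entries with indices in $\bigcup_C[n]^C$ have joint density

$$\prod_T\ \prod_{\beta\in[n]^{C_T},\ \beta\text{ constant on }T}p_T(u_{\beta|_C}:C\in\mathcal A_{C_T}).\tag{3}$$

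These densities are consistent. Indeed, a variable $u_{\beta|_C}$ with $C\not\subseteq D_T$ occurs in another factor only if that factor has larger $|D_T|$. So the factors can be integrated out in decreasing order of $|D_T|$.

**Theorem 2.5.** *Let $G$ be a finite DAG. An array $\mathbf X$ is both $(G,K)$-exchangeable and quasi-exchangeable if and only if*

$$\mathbf X\overset d=\big(f(V_{\alpha|_C}:C\in\mathcal A_G):\alpha\in\mathbb N^G\big)$$

*for a measurable function $f$ and a tilted array $\mathbf V$.*

**Example 2.6.** (a) *Matrices.* The representation reads $X_{ij}=f(V_0,V_i,V'_j,V_{ij})$. Given $V_0$, the triples $(V_i,V_i',V_{ii})$ are i.i.d. with a positive density, and the $V_{ij}$ with $i\ne j$ are further independent uniform variables.

(b) *Block matrices.* Let both $u$ and $v$ be parents of both $r$ and $c$, and let $K$ contain all local isomorphisms. A $G$-permutation has the form

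$$(i,j,k,l)\mapsto(\pi(i),\pi'(j),\rho_{ij}(k),\rho'_{ij}(l)),$$

and $Z_K$ is given by $\pi=\pi'$ and $\rho_{ij}=\rho'_{ij}=\rho_{ji}$. The twin classes are $\{u,v\}$ and $\{r,c\}$. By (3), a $(G,K)$-exchangeable array that is quasi-exchangeable remains exactly invariant when the condition $\rho_{ij}=\rho_{ji}$ is dropped.

Two further tie relations are obtained by requiring $\pi=\pi'$ together with either $\rho_{ij}=\rho'_{ji}$ or only $\rho_{ii}=\rho'_{ii}$. By Theorem 2.3, each of these three larger groups is the group of all law-preserving $G$-permutations of some array. None comes from the classes listed in [Lee20, Example 2.4].

### 2.2 Relinked arrays associated to a jointly DAG-exchangeable array

The plan is to place $\mu$ in a family of laws in which finitely many units are taken apart and reassembled. Proposition 2.9 factorizes this family. Proposition 2.10 allows us to pass from it to arbitrary permutations.

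A **labeling** is a map $c:M\to\mathbb N$ that is injective on each fiber. Define $\hat c:I_G\to I_G$ by $(\hat c\alpha)(v)=c(\alpha_v)$, and put $\mathbf X^c=\mathbf X\circ\hat c$. We say that $c$ **links** two nodes $\beta,\beta'$ if $\hat c\beta\sim\hat c\beta'$. This means that some $\kappa\in K$ between their domains satisfies $c(\beta_u)=c(\beta'_{\kappa u})$ for all $u$.

**Lemma 2.7.** *If $c$ is constant on units, then $\mathbf X^c\overset d=\mathbf X$. In general, the law of $(X^c_\alpha:\alpha\in S)$ depends only on which nodes of members of $S$ are linked by $c$.*

*Proof.* If $c$ is constant on units, then $\hat c$ agrees on each finite set with an element of $Z_K$. This proves the first claim.

Take a labeling $d$ whose level sets are the units. By the first claim $\mathbf X^c\overset d=\mathbf X^{d\circ\hat c}$, and two nodes have the same value of $d\circ\hat c$ exactly when $c$ links them. Two labelings with the same level sets on a finite set differ there by a permutation of $\mathbb N$. Since diagonal permutations lie in $Z_K$, the second claim follows. ∎

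In particular $\mathbf X\circ\theta_{n,N}\overset d=\mathbf X$, where $\theta_{n,N}$ adds $N-n\geq0$ to every coordinate that exceeds $n$.

A **cell** is a nonempty finite set of nodes of the same height, no two in the same fiber. Let $\mathcal P_n$ be the set of partitions of $M_n$ into cells, and $E_n\in\mathcal P_n$ the partition into units. A labeling has **type** $P\in\mathcal P_n$ if its level sets are the blocks of $P$ and the sets $\{\beta\notin M_n:\ell(\beta)=k\}$. Let $\mu_P$ be the law of $\mathbf X^c$ for $c$ of type $P$.

Call $A\subseteq M_n$ closed if it contains the nodes of its members. Let $\mathcal G_{A,n}$ be the $\sigma$-field generated by those $x_\alpha$ for which every $v$ satisfies $\alpha_v\in A$ or $\alpha(v)>n$. The definitions and Lemma 2.7 give the following properties.

- **(P1)** $\mu_{E_n}=\mu$, and $\gamma\mu_P=\mu_{\gamma P}$ for $\gamma\in\Gamma_n$.
- **(P2)** The restriction of $\mu_P$ to $\mathcal G_{A,n}$ depends only on $P|_A$.
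- **(P3)** For $N\ge n$ we have $\mu_P=\mu_{P\cup Q_{n,N}}$, where $Q_{n,N}$ partitions $M_N\setminus M_n$ by height and label.

For (P3), note that a link for type $P$ matches nodes of equal height, and matches every coordinate above $n$ with an equal coordinate. It is therefore also a link for the finer type.

The next lemma uses a shift argument of the kind found in [Kal05, Lemma 1.3] and [Lee20, Section 3].

**Lemma 2.8.** *Let $A\subseteq M_n$ be closed, and let $P_0,P_1$ be partitions of $A$ into cells. There is a $\mathcal G_{A,n}$-measurable function $f$ with values in $[0,1]$ such that*

$$(1-f)\,\mu_{P_0\cup Q}=f\,\mu_{P_1\cup Q}$$

*for every partition $Q$ of $M_n\setminus A$ into cells. In particular, these two measures have the same likelihood ratio as their restrictions to $\mathcal G_{A,n}$.*

*Proof.* Fix $Q$. Let $c_i$ have type $P_i\cup Q$, and write $\mu_i=\mu_{P_i\cup Q}$. Define a labeling by $d=\ell$ on $A$ and $d=n+c_0$ elsewhere. Then $\hat d$ fixes $A$ pointwise and gives all other nodes labels above $n$. Hence $c_i\circ\hat d$ again has type $P_i\cup Q$.

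So the map $\Theta x=x\circ\hat d$ preserves both $\mu_0$ and $\mu_1$, and it is $\mathcal G_{A,n}$-measurable. Put $\rho=\mu_0+\mu_1$ and $f=d\mu_0/d\rho$. Then

$$\int f\cdot(f\circ\Theta)\,d\rho=\int f\,d\mu_0=\int f^2\,d\rho=\int(f\circ\Theta)^2\,d\rho,$$

which gives $f=f\circ\Theta$ $\rho$-a.e. Thus $f$ can be computed from the restrictions of $\mu_0$ and $\mu_1$ to $\mathcal G_{A,n}$. By (P2), these do not depend on $Q$. ∎

**Proposition 2.9.** *There are measurable functions $w_B$ with values in $[0,\infty)$, satisfying $w_{\gamma B}(\gamma x)=w_B(x)$ for all $\gamma\in\Gamma$, and $\sigma$-finite measures $\lambda_n$ such that*

$$d\mu_P=\prod_{B\in P}w_B\,d\lambda_n\qquad(n\ge1,\ P\in\mathcal P_n).$$

**Proposition 2.10.** *Let $\tau$ be any $G$-permutation, and let $P_n\in\mathcal P_n$ consist of the nonempty sets $\tau e\cap M_n$. Then*

$$\|a\mu\wedge\mu_{P_n}\|\ge\|a\mu\wedge\tau\mu\|\qquad(n\geq 1,\ a>0).$$

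Proposition 2.10 says that correcting all mismatches outside $M_n$ never makes the array easier to distinguish from $\mathbf X$. This needs proof, because correctly matched units could help to expose the remaining mismatches.

*Proof of Theorem 2.2.* Part (a) follows from Proposition 2.9 and $\mu=\mu_{E_n}$. The $n$th term of (2) is $L_n:=d\mu_{P_n}/d\mu$. If $\tau\in\Gamma_n$, then $\mu_{P_n}=\tau\mu$ by (P1), which settles the finitary case.

Let $\tau$ be arbitrary and $n\le N$. By (P3) and Lemma 2.8, $L_n$ is the likelihood ratio of $\mu_{P_n}$ to $\mu$ on $\mathcal G_{M_n,N}$. On this $\sigma$-field $\mu_{P_n}$ agrees with $\mu_{P_N}$, by (P2). These $\sigma$-fields increase with $n$, so $(L_n)_{n\le N}$ is a supermartingale by Lemma A.1. It is then a supermartingale in its own filtration. Since $N$ is arbitrary, $L_n$ converges $\mu$-a.e.

To identify the limit, let $\mathcal H_n=\sigma(x_\alpha:\alpha\in[n]^G)$. Put $\xi=d(\tau\mu)/d\mu$, and let $\xi_n$ be the likelihood ratio of $\tau\mu$ to $\mu$ on $\mathcal H_n$. By Lemma 2.7, $\tau\mu$ and $\mu_{P_n}$ agree on $\mathcal H_n$. Lemma A.1 therefore gives $\xi_n\to\xi$ a.e. and $\mathbf E[L_n\mid\mathcal H_n]\le\xi_n$, with expectations under $\mu$. In particular $L_n=0$ a.e. on $\{\xi_n=0\}$.

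Proposition 2.10 states that $\mathbf E\min(a,L_n)\ge\mathbf E\min(a,\xi)$. Since $4\sqrt t=\int_0^\infty\min(a,t)\,a^{-3/2}\,da$, we obtain $\mathbf E\sqrt{L_n}\ge\mathbf E\sqrt\xi$. Expanding the square now gives

$$\mathbf E\left[\frac{(\sqrt{L_n}-\sqrt{\xi_n})^2}{\sqrt{\xi_n}};\ \xi_n>0\right]\le2\mathbf E\sqrt{\xi_n}-2\mathbf E\sqrt{L_n}\le2\mathbf E\sqrt{\xi_n}-2\mathbf E\sqrt\xi.$$

The right side tends to zero, because $\sqrt{\xi_n}$ is bounded in $L^2$. Hence $L_n\to\xi$ in probability, and (2) follows. ∎

*Proof of Theorem 2.5.* Let $\mathbf V$ be tilted and $\gamma\in\Gamma_n$. Consider (3) at a level $N\ge n$. The factors whose index $\beta$ has a coordinate above $n$ are permuted among themselves by $\gamma$. So the quotient of the densities of $\gamma\mathbf V$ and $\mathbf V$ is a positive function that does not depend on $N$, and the two laws are equivalent. If also $\gamma\in Z_K$, all factors are permuted and the laws are equal. Every element of $Z_K$ agrees on any finite set with such a $\gamma$. Both properties pass from $\mathbf V$ to $\mathbf X$.

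Conversely, let $\mathbf X$ be $(G,K)$-exchangeable and quasi-exchangeable.

*Step 1: every $\mu_P$ is equivalent to $\mu$.* Number the blocks of $P\in\mathcal P_n$ by $n+1,\dots,N$. In each fiber $\phi$ that meets $M_n$, let $\gamma_\phi$ exchange each $k\le n$ with the number of the block containing $(\phi,k)$. Let the other components be trivial. Then $\gamma\theta_{n,N}=\hat c$ for a labeling $c$ of type $P$. So $\mu_P$ is the law of $\mathbf X\circ\gamma\circ\theta_{n,N}$, which is equivalent to the law $\mu$ of $\mathbf X\circ\theta_{n,N}$.

*Step 2: only twins contribute.* Let $\Delta\in\mathcal P_n$ be the partition into singletons, and let $\Delta^B$ consist of a cell $B$ and singletons. Put $q_B=d\mu_{\Delta^B}/d\mu_\Delta$. Proposition 2.9 and Step 1 give

$$d\mu_P=\prod_{B\in P}q_B\,d\mu_\Delta.\tag{4}$$

For $\beta\in[n]^{C_T}$ constant on $T$, put $t(\beta)=\{\beta_v:v\in T\}$. Each unit $e\subseteq M_n$ is a disjoint union of such sets.

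Suppose that a link for type $\Delta^e$ matches two distinct nodes of $e$. Their proper ancestors are singleton blocks, so they must be matched to themselves. Hence the two nodes lie in the same $t(\beta)$. Dividing $e$ into the sets $t(\beta)$ therefore changes no link. Lemma 2.7 and (4) give $q_e=\prod_{t(\beta)\subseteq e}q_{t(\beta)}$, and so

$$d\mu=\prod_T\prod_\beta q_{t(\beta)}\,d\mu_\Delta,\tag{5}$$

with the same range of indices as in (3).

*Step 3: coding.* Fix an injection $c:M\to3\mathbb N$. For $C\in\mathcal A_G$ and $\beta\in\mathbb N^C$, define

$$Y_\beta=\big(X_{\hat c\beta\,\cup\,(3\eta+1)}:\eta\in\mathbb N^{G\setminus C}\big).$$

By invariance under diagonal permutations, the law of $\mathbf Y$ does not depend on $c$. It is thus invariant under all $G$-permutations, and Theorem 1.1 represents it by functions $f_C$ and an i.i.d. array $\mathbf U$.

Let $c_n=c$ on $M_n$. On a node outside $M_n$ with label $k$, let $c_n$ equal $3(k-n)+1$ if $k>n$, and $3k+2$ otherwise. Then $\mathbf X^{c_n}$ has law $\mu_\Delta$, and $X^{c_n}_\alpha=Y_\alpha$ for $\alpha\in[n]^G$.

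Let $A$ be the set of nodes of an index $\beta$ occurring in (5). The entries of $\mathbf X^{c_n}$ that generate $\mathcal G_{A,n}$ are exactly those of $(Y_{\beta|_C}:C\in\mathcal A_{C_T})$. The laws of these entries under $\mu_\Delta$ and under $\mu_{\Delta^{t(\beta)}}$ depend on $T$, but not on $n$ or $\beta$. By Lemma 2.8, there is one function $F_T$ such that, almost surely for all $n$ and $\beta$,

$$q_{t(\beta)}(\mathbf X^{c_n})=F_T(Y_{\beta|_C}:C\in\mathcal A_{C_T}).$$

Substituting the representation of $\mathbf Y$ turns the right side into $p_T(U_{\beta|_C}:C\in\mathcal A_{C_T})$, with $0<p_T<\infty$ a.e.

Let $m_T$ be the integral of $p_T$ over the coordinates outside $\mathcal A_{D_T}$. Take two indices $\beta\ne\beta'$ as above that agree on $D_T$. By (4), both $q_{t(\beta)}$ and $q_{t(\beta)}q_{t(\beta')}$ have mean one. That is, $\mathbf Em_T=\mathbf Em_T^2=1$, so $m_T=1$ a.e. After a change on a null set, $p_T$ satisfies Definition 2.4. Finally, (5) shows that $(X_\alpha:\alpha\in[n]^G)$ has the required law with $f=f_G$, for every $n$. ∎

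## 3 Proof of Proposition 2.9

Put $\lambda=\sum_n2^{-n}|\mathcal P_n|^{-1}\sum_{P\in\mathcal P_n}\mu_P$ and $W_P=d\mu_P/d\lambda$. We use only countably many a.e. relations, so we may fix a point $x$ at which all of them hold.

In the setting of Lemma 2.8, the vectors $(W_{P_0\cup Q},W_{P_1\cup Q})$ are all orthogonal to the nonzero vector $(1-f,-f)$. Hence

$$W_{P_0\cup Q}\,W_{P_1\cup Q'}=W_{P_0\cup Q'}\,W_{P_1\cup Q}.\tag{6}$$

The lemma also shows that $\{f=1\}$ is null for $\mu_{P_1\cup Q}$. By (P2), it is null for every $\mu_{P'}$ with $P'\in\mathcal P_n$ and $P'|_A=P_1$. For such $P'$ we obtain

$$W_{P_0\cup Q}>0\ \text{ and }\ W_{P'}>0\quad\Longrightarrow\quad W_{P_1\cup Q}>0.\tag{7}$$

*Step 1: the set $\mathcal S_n=\{P\in\mathcal P_n:W_P(x)>0\}$ is closed under common refinement.* Let $P\ne P'$ belong to $\mathcal S_n$, and let $h$ be the least height at which they differ. After exchanging them if necessary, some block $B\in P$ of height $h$ is not contained in a block of $P'$.

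Let $A$ consist of $B$ and all nodes of $M_n$ of height below $h$. By (7), dividing $B$ according to $P'$ turns $P$ into a strictly finer member of $\mathcal S_n$. This does not change the common refinement of the pair. After finitely many such moves the two partitions coincide, which proves the claim.

*Step 2: factorization for fixed $n$.* Suppose that $\mathcal S_n\neq\emptyset$, and let $R=R_n(x)$ be its finest member. If a cell $B$ is a union of blocks of $R$, let $R^B$ be obtained by merging these blocks, and put

$$w^n_B=W_{R^B}/W_R.$$

For all other nonempty $B$, put $w^n_B=0$. Blocks of $R$ have weight one. We claim that

$$W_P=W_R\prod_{B\in P}w^n_B\qquad(P\in\mathcal P_n).\tag{8}$$

If $R$ does not refine $P$, both sides vanish. Otherwise we use induction on the number of blocks of $P$ that are not in $R$. Choose such a block $B$ of least height, and let $A$ consist of $B$ and all nodes of $M_n$ of smaller height. Write $P=P_0\cup Q$ and $R=P_1\cup Q'$, where $P_0$ and $P_1$ partition $A$. Then $P_0\cup Q'=R^B$, so (6) gives $W_P=w^n_BW_{P_1\cup Q}$. The partition $P_1\cup Q$ has one block fewer outside $R$, and (8) follows.

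*Step 3: independence of $n$.* Suppose that $\mathcal S_n\ne\emptyset$ and $N\ge n$. By (P3), $R_n\cup Q_{n,N}\in\mathcal S_N$, so $M_n$ is a union of blocks of $R_N$. By (P3) and (8) at level $N$,

$$W_P=\text{const}\cdot\prod_{B\in P}w^N_B\qquad(P\in\mathcal P_n)$$

with a positive constant. It follows that $R_n=R_N|_{M_n}$, and that $w^n_B=w^N_B$ for $B\subseteq M_n$.

For $\lambda$-a.e. $x$ some $\mathcal S_n$ is nonempty, so we can define $w_B$ as the eventual value of $w^n_B$. Then (8) is the required formula, with $d\lambda_n=W_{R_n}\mathbf 1_{\{\mathcal S_n\ne\emptyset\}}\,d\lambda$.

*Step 4: equivariance.* Let $\gamma\in\Gamma$. By (P1) and (P3), $\gamma\lambda$ is equivalent to $\lambda$. For large $n$ and all $P\in\mathcal P_n$, we have a.e.

$$W_{\gamma P}(\gamma x)=W_P(x)\,\frac{d(\gamma\lambda)}{d\lambda}(\gamma x).$$

The last factor is positive and does not depend on $P$. Hence $R_n(\gamma x)=\gamma R_n(x)$ and $w_{\gamma B}(\gamma x)=w_B(x)$ a.e. Since $\Gamma$ is countable, all exceptional points lie in one $\Gamma$-invariant null set. On that set we put $w_B=0$ for all nonempty $B$. ∎

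## 4 Proofs of Proposition 2.10 and Theorem 2.3

We give the group of $G$-permutations the topology of pointwise convergence. For $N\ge0$, let $Z_N(\approx)$ consist of the elements of $Z(\approx)$ that fix $M_N$ pointwise, where $M_0=\emptyset$. For a set $\Phi$ of fibers of one height, let $[s,\Phi]$ have component $s$ on $\Phi$ and trivial components elsewhere.

If $z$ has trivial components below height $h$, it fixes every fiber $\chi$ of height at most $h$. For such $\chi$ and every $g$,

$$(g^{-1}zg)_\chi=g_\chi^{-1}\,z_{g\chi}\,g_\chi.\tag{9}$$

The first lemma adapts the commutator argument for subdirect products of simple groups, known as Scott's lemma [Sco80].

**Lemma 4.1.** *Let $J\supseteq Z_N(\sim)$ be a closed group of $G$-permutations fixing $M_N$ pointwise. Put $\phi\approx\psi$ if $g_\phi=g_\psi$ for all $g\in J$. Then $\approx$ is contained in $\sim$, the group $J$ permutes its classes, and $J=Z_N(\approx)$.*

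*Proof.* The first claim holds because $J\supseteq Z_N(\sim)$, and the second follows from $(g'g)_\phi=g'_{g\phi}g_\phi$. Clearly $J\subseteq Z_N(\approx)$.

Let $J_h$ be the subgroup of $J$ with trivial components below height $h$. Fix a fiber $\phi$ of height $h$, and let $\Sigma$ be the symmetric group of $\{k:(\phi,k)\notin M_N\}$. The map $g\mapsto g_\phi$ is a homomorphism from $J_h$ onto $\Sigma$.

Suppose that $\psi\sim\phi$ and $\psi\not\approx\phi$. Choose $g\in J$ with $g_\phi\ne g_\psi$, and a transposition $s\in\Sigma$ with $g_\phi^{-1}sg_\phi\ne g_\psi^{-1}sg_\psi$. Let $\Phi$ be the $\sim$-class of $g\phi$. By (9), the element $g^{-1}[s,\Phi]g$ of $J_h$ has different components at $\phi$ and $\psi$, whether or not $g\psi\in\Phi$. Multiplying it by an element of $Z_N(\sim)\cap J_h$, we can make its component at $\psi$ trivial.

Thus the normal subgroup $\{g\in J_h:g_\psi=\mathrm{id}\}$ has a nontrivial normal image in $\Sigma$. This image contains the group $\mathrm{Alt}$ of even finitary permutations [DM96, Section 8.1]. The same holds for the normal subgroup of elements of $J_h$ that are trivial at all fibers of height $h$ outside the $\sim$-class of $\phi$.

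The group $\mathrm{Alt}$ is perfect, and the commutator of two normal subgroups lies in their intersection. So the intersection of these finitely many subgroups still has an image containing $\mathrm{Alt}$. We can therefore prescribe any element of $\mathrm{Alt}$ on the $\approx$-class of $\phi$, while keeping all other components of height at most $h$ trivial.

Now fix $\tau\in Z_N(\approx)$ and $n$. Suppose that $g\in J$ agrees with $\tau$ on the nodes of $M_n$ of height below $h$. The permutations $g_\phi^{-1}\tau_\phi$ are constant on $\approx$-classes, and each agrees on $[n]$ with an element of the corresponding group $\mathrm{Alt}$. Hence there is $g'\in J_h$ such that $gg'$ agrees with $\tau$ on the nodes of $M_n$ of height at most $h$. By induction on $h$, $J$ is dense in $Z_N(\approx)$. Since $J$ is closed, the two are equal. ∎

For a tuple $S$ of indices in $\mathbb N^G$, let $\nu[S]$ be the image of a measure $\nu$ under $x\mapsto(x_\alpha:\alpha\in S)$.

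**Lemma 4.2.** *Let $\mathcal T\supseteq Z_N(\sim)$ be a set of $G$-permutations fixing $M_N$ pointwise, and let $J$ be the closed group it generates. Let $\nu$ be a finite measure with $\|g\nu-\nu\|\le\varepsilon$ for all $g\in\mathcal T$. Then*

$$\|\nu[gS]-\nu[S]\|\le b_r\varepsilon$$

*for all $g\in J$ and all $r$-tuples $S$, where $b_r$ depends only on $r$ and $|G|$.*

*Proof.* The *pattern* of $S=(\alpha^1,\dots,\alpha^r)$ records which relations $\alpha^i_u\sim\alpha^j_v$ hold. We first show that if $g\in J$ and $gS$ has the same pattern as $S$, then $gS=zS$ for some $z\in Z_N(\sim)$.

For a $\sim$-class $\Phi$ of fibers, consider the assignments $k\mapsto g_\phi(k)$, where $(\phi,k)$ runs over the nodes of $S$ with $\phi\in\Phi$. They define a function, because equivalent nodes of $S$ have equivalent images.

This function is injective. Suppose that $(\phi,k)$ and $(\kappa\phi,l)$ receive the same label. Their proper ancestors that correspond under $\kappa$ are equivalent, so the images of these ancestors have equal labels. Thus $\kappa$ carries $g(\phi,k)$ to $g(\kappa\phi,l)$, and equality of the patterns gives $k=l$.

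If $\Phi$ meets $M_N$, the function fixes labels up to $N$ and keeps the others above $N$. Extending these finite injections to permutations gives the required $z$.

Now let $g\in J$ be arbitrary. Join $S$ to $gS$ by a shortest chain of tuples in which each step applies an element of $\mathcal T\cup\mathcal T^{-1}$. Two tuples of the chain with the same pattern must be adjacent, since otherwise the chain could be shortened. So its length is at most twice the number of patterns. Each step changes $\nu[\,\cdot\,]$ by at most $\varepsilon$. ∎

*Proof of Proposition 2.10.* Put $\nu=a\mu\wedge\tau\mu$. Fix an $r$-tuple $S$ and $\varepsilon>0$. Let $\mathcal T$ consist of the elements of $Z_K\cup\tau Z_K\tau^{-1}$ that fix $M_N$ pointwise. Since $\nu\ll\mu$ and $\nu\ll\tau\mu$, Lemma A.2 lets us choose $N\ge n$ so that $\|g\nu-\nu\|\le\varepsilon$ on $\mathcal T$. By Lemma 4.1, the closed group generated by $\mathcal T$ has the form $J=Z_N(\approx)$.

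Choose $m\ge N$ with $\tau^{-1}M_N\subseteq M_m$. We claim that

$$\tau\phi\approx\tau\psi\quad\Longrightarrow\quad\tau_\phi(k)=\tau_\psi(k)\ \text{ for all }k>m.\tag{10}$$

Let $\Phi$ be the set of all fibers of the height of $\phi$, and let $k,k'>m$ be distinct. Then $\tau[(k\,k'),\Phi]\tau^{-1}\in\mathcal T$. Comparing its components at $\tau\phi$ and $\tau\psi$ by (9) gives $\tau_\phi\{k,k'\}=\tau_\psi\{k,k'\}$. Varying $k'$ proves (10).

Define labelings $c$ and $d$ by

$$c=\ell,\quad d=\ell\circ\tau^{-1}\quad\text{on }M_n,\qquad\qquad c=d=\ell+m\quad\text{off }M_n.$$

The labeling $c$ is constant on units, so $\mathbf X^c$ has law $\mu$. On $M_n$ we have $\hat d=\tau^{-1}$ and $d\le m$. So $d$ has the same links as a labeling of type $P_n$, and $\mathbf X^d$ has law $\mu_{P_n}$. Consequently

$$\nu[\hat cS]\le a\mu[S],\qquad\nu[\tau\hat dS]\le(\tau\mu)[\tau\hat dS]=\mu_{P_n}[S].\tag{11}$$

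We next find $g\in J$ with $g\hat cS=\tau\hat dS$. Both $\hat c$ and $\tau\hat d$ fix $M_n$ pointwise and send all other nodes outside $M_N$. We choose the components of $g$ in increasing order of height, leaving those not yet chosen trivial.

Let $(\phi,k)\notin M_n$ be a node of $S$ at the current height. The earlier choices ensure that $g\hat c\phi=\tau\hat d\phi$, and we need

$$g_{\hat c\phi}(k+m)=\tau_{\hat d\phi}(k+m).$$

If two such fibers satisfy $\hat c\phi\approx\hat c\psi$, then $\tau\hat d\phi\approx\tau\hat d\psi$, because $J$ preserves $\approx$. So by (10), the requirements on any one $\approx$-class form a finite injection. If the class meets $M_N$, this injection involves only labels above $N$. The requirements can therefore be met within $Z_N(\approx)=J$.

By Lemma 4.2, the two measures on the left sides of (11) are within $b_r\varepsilon$ of each other. Both have mass $\|\nu\|$, so

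$$\|a\mu[S]\wedge\mu_{P_n}[S]\|\ge\|\nu\|-b_r\varepsilon.$$

Since $b_r$ does not depend on $N$, we may let $\varepsilon\to0$. Then we let $S$ exhaust $\mathbb N^G$ and apply Lemma A.1. ∎

*Proof of Theorem 2.3.* (a) The $G$-permutations that preserve $\mu$ form a closed group containing $Z_K$. By Lemma 4.1, it equals $Z(\approx_1)$ for a tie relation $\approx_1$.

Call $[s,\Phi]$ *elementary* if $s$ is a transposition and $\Phi$ lies in one $\sim$-class. There are finitely many elementary permutations up to conjugation by diagonal ones. Hence there are $r$ and $\delta_0>0$ such that each elementary $g\notin Z(\approx_1)$ satisfies $\|\mu[gS]-\mu[S]\|\ge\delta_0$ for some $r$-tuple $S$.

Put $\delta=\delta_0/b_r$, and suppose that $\|\tau\mu-\mu\|<\delta$. By Lemma 4.1, the closed group generated by $Z_K$ and $\tau$ has the form $Z(\approx)$. By Lemma 4.2, its elementary members lie in $Z(\approx_1)$. So every $\approx$-class is a union of $\approx_1$-classes, and $\tau\in Z(\approx)\subseteq Z(\approx_1)$.

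(b) Let $\Gamma_\mu$ be the group of $\gamma\in\Gamma$ for which $\gamma\mu$ is equivalent to $\mu$. It contains a dense subgroup of $Z(\approx_1)$. By Lemma 4.1, its closure is $Z(\approx_0)$ for a tie relation $\approx_0\,\subseteq\,\approx_1$.

Let $\gamma\in\Gamma_n\cap Z(\approx_0)$. Choose $N\ge n$ and $\gamma'\in\Gamma_\mu\cap\Gamma_N$ agreeing with $\gamma$ on $M_n$. Comparing labels gives $\theta_{n,N}\gamma=\gamma'\theta_{n,N}$. Thus $\mathbf X\circ\gamma\overset d=\mathbf X\circ\gamma'\circ\theta_{n,N}$, whose law is equivalent to $\mu$. This shows that $\Gamma_\mu=\Gamma\cap Z(\approx_0)$, and the "if" part follows.

Conversely, let $\tau\mu$ be equivalent to $\mu$. By Lemma A.2, there is $n$ such that every $z\in Z_n(\approx_1)$ moves both $\tau\mu$ and $\tau^{-1}\mu$ by less than $\delta$. By (a), both $\tau z\tau^{-1}$ and $\tau^{-1}z\tau$ lie in $Z(\approx_1)$.

Take $z=[(k\,k'),\Phi]$, where $\Phi$ is an $\approx_1$-class whose nodes with labels $k,k'$ lie outside $M_n$. By (9), $\tau\Phi$ and $\tau^{-1}\Phi$ are unions of $\approx_1$-classes. Since this holds for every $\Phi$, the map $\tau$ permutes the classes. Then (9) also shows that $\tau_\phi\{k,k'\}$ is the same for all $\phi\in\Phi$. Varying $k'$, we obtain

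$$\tau_\phi(k)=\tau_\psi(k)\qquad\text{whenever }\phi\approx_1\psi\text{ and }(\phi,k)\notin M_n.$$

Choose a representative $\phi_0$ of each class, and put $\sigma_\phi=\tau_{\phi_0}$ on that class. Then $\sigma\in Z(\approx_1)$, and $\gamma=\tau\sigma^{-1}$ changes labels only on the finite set $\sigma M_n$. Since $\gamma\mu=\tau\mu$, we have $\gamma\in\Gamma_\mu$. This proves (b).

We have just seen that $\Gamma_\mu$ permutes the $\approx_1$-classes. These classes are finite, so its closure $Z(\approx_0)$ does too. This proves necessity in the last assertion.

For sufficiency, let such a pair be given. For $\beta=(\phi,k)$ put $[\beta]_i=\{(\psi,k):\psi\approx_i\phi\}$, and define

$$\zeta_\beta=\eta_{[\beta]_0}+\eta'_{[\beta]_1},\qquad X_\alpha=(\zeta_{\alpha_v}:v\in G),$$

where all $\eta$ and $\eta'$ are independent standard Gaussians.

Elements of $Z(\approx_1)\supseteq Z_K$ permute both kinds of classes, so they preserve the law. Any other $G$-permutation turns some positive covariance into zero. An element of $\Gamma_n\cap Z(\approx_0)$ permutes the classes $[\beta]_0$, as well as the classes $[\beta]_1$ outside $M_n$. It therefore changes only the law of a finite nondegenerate Gaussian vector that is independent of the rest, and it preserves null sets. Finally, a permutation outside $Z(\approx_0)$ destroys an almost sure equality $\zeta_\beta=\zeta_{\beta'}$. So the tie relations of this array are the given ones. ∎

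## A Supplementary Lemmas

Both facts below are standard.

**Lemma A.1.** *Let $\mu,\mu'$ be probability measures, and let $\xi=d\mu'/d\mu$. Let $\xi_n$ be the likelihood ratio of their restrictions to increasing $\sigma$-fields $\mathcal F_n$. Under $\mu$, the sequence $(\xi_n)$ is a supermartingale, and $\mathbf E[\xi\mid\mathcal F_n]\le\xi_n$. If the $\mathcal F_n$ generate the whole $\sigma$-field, then $\xi_n\to\xi$ a.e., and for $a>0$,*

$$\|a\mu|_{\mathcal F_n}\wedge\mu'|_{\mathcal F_n}\|=\mathbf E\min(a,\xi_n)\longrightarrow\mathbf E\min(a,\xi)=\|a\mu\wedge\mu'\|.$$

*Proof.* The function $\xi_n$ is the largest $\mathcal F_n$-measurable function with $\xi_n\mu\le\mu'$ on $\mathcal F_n$. This gives both inequalities. For the convergence, apply the martingale convergence theorem to the densities with respect to $\mu+\mu'$. ∎

**Lemma A.2.** *Let $\nu\ll\rho$ be finite measures on $\mathcal X^{\mathbb N^G}$, and let $\varepsilon>0$. For all large $N$, every $G$-permutation $g$ that preserves $\rho$ and fixes $M_N$ pointwise satisfies $\|g\nu-\nu\|\le\varepsilon$.*

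*Proof.* Approximate $d\nu/d\rho$ within $\varepsilon/2$ in $L^1(\rho)$ by a function $f$ of $(x_\alpha:\alpha\in[N]^G)$. The measure $f\rho$ is fixed by $g$. ∎
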